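\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{thm}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A projection argument for the consistency of convex sparse Cholesky selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity in the Cholesky factor of the inverse covariance matrix is a natural
model for a large number of ordered variables. Khare, Oh, Rahman and Rajaratnam
estimate this factor by a convex $\ell_1$ penalized likelihood, and prove
estimation and sign consistency without assuming that the diagonal is known.
Their proof solves a problem restricted to the true support, expands its
optimality conditions, and controls the resulting remainders. In this paper, we
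give a short and self-contained proof which only compares values of the
objective function. The key observation is that projecting a row onto its true
support, in the inner product given by the population covariance, leaves the
diagonal entry unchanged. The logarithmic term of the likelihood therefore
cancels, and near the truth the projection strictly improves any row which
contains a false edge. We recover the full theorem, with an explicit constant
and under weaker growth conditions.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many large datasets consist of variables with a natural order, such as
measurements taken over time or along a genome. An unrestricted covariance matrix
has too many parameters to be estimated well from such data. The order suggests a
remedy, which is to let each variable depend directly on only a few of its
predecessors.

To be specific, let ${\bf Y}^1, \ldots, {\bf Y}^n$ be independent copies of a
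centered random vector in $\mathbb{R}^p$ with covariance matrix $\bar\Sigma$, and
let $S = n^{-1} \sum_i {\bf Y}^i ({\bf Y}^i)^T$. Write
$\bar\Omega = \bar\Sigma^{-1} = \bar L^T \bar L$, where $\bar L$ belongs to the set
$\mathcal{L}_p$ of lower triangular matrices with positive diagonal. The nonzero
entries below the diagonal of $\bar L$ are the edges of a directed acyclic graph.
Huang et al.\ \cite{HLPL} estimate such a model by a penalized likelihood which is
not convex, while Shojaie and Michailidis \cite{SM} obtain convexity by fixing the
diagonal. Khare et al.\ \cite{KORR} keep the diagonal free and minimize the convex
function
\begin{equation} \label{eq:cscs}
Q_{CSCS}(L) = \tr(L^T L S) - 2 \log |L| + \lambda \sum_{j < r} |L_{rj}|,
\qquad L \in \mathcal{L}_p.
\end{equation}
They call this method Convex Sparse Cholesky Selection (CSCS). Their main theorem
\cite[Theorem 4.1]{KORR} says that, with high probability, a minimizer exists, and
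every minimizer is close to $\bar L$ and has the same signs as
$\bar L$.\footnote{All references to \cite{KORR} are to the arXiv version of October
2016. We have not been able to consult the later journal version. The other theorem
in \cite{KORR}, on the convergence of a coordinatewise algorithm, is a separate
matter and is not considered here.}

The proof in \cite{KORR} adapts the method of Meinshausen and B\"uhlmann \cite{MB}
and Peng et al.\ \cite{PWZZ}, and runs through eight lemmas. It first locates the
solutions of a problem restricted to the true support. It then expands their
Karush--Kuhn--Tucker (KKT) conditions, inverts a Hessian, and bounds six terms in
order to verify the KKT conditions of the full problem. One of these terms is a
Taylor remainder caused by the unknown diagonal. A last step passes from one
minimizer to all of them.

Several related results are available. Lee et al.\ \cite{LST} carry out the same
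scheme, known as the primal-dual witness method \cite{W}, for general convex losses.
Their hypotheses concern the sample Hessian, and would still have to be verified
here. Yu and Bien \cite{YB} prove signed support recovery for the likelihood in
(\ref{eq:cscs}), with a better dependence of the sample size on the sparsity, but for
Gaussian data, banded factors and a hierarchical group penalty. Dallakyan and Ni
\cite{DN} prove sign consistency for a thresholded version of CSCS.

In this paper, we prove the theorem of \cite{KORR} by making two comparisons in each
row. Comparing a minimizer with the true row shows that the two are close. This is
the usual basic inequality for the lasso. Comparing the minimizer with its
projection onto the true support then shows that it has no false edges. The second
comparison replaces the whole witness construction. It works because {\it the
projection in the population inner product preserves the diagonal entry}, so the
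logarithm cancels exactly. Table \ref{tab:comparison} lists the steps which are
removed. No outside result is needed beyond elementary inequalities.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|} \hline
{\bf Step} & Khare et al. & Lee et al. & This paper \\ \hline
Auxiliary problem on the true support & + & + & \\ \hline
KKT conditions and strict dual feasibility & + & + & \\ \hline
Bound on a Taylor remainder of the gradient & + & + & \\ \hline
Passage from one minimizer to all minimizers & + & + & \\ \hline
\end{tabular}
\caption{Steps used (marked ``+'') in proofs of selection consistency.}
\label{tab:comparison}
\end{table}

Section \ref{sec:projection} introduces the projection, states the two comparisons,
and relates them to earlier arguments. Section \ref{sec:asymptotics} gives the
assumptions and the consistency theorem, and Section \ref{sec:discussion} records some
by-products. The proofs not given in the text are in the appendix.

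\section{A projection approach for the CSCS objective} \label{sec:projection}

This section is deterministic. We fix a positive semi-definite $S$, a penalty
$\lambda > 0$, and an upper bound $\Lambda$ for the eigenvalues of $\bar\Omega$.

\subsection{The row objective function and the projection}

Let $S_r$ be the leading $r \times r$ block of $S$. The function (\ref{eq:cscs}) is
the sum over $1 \le r \le p$ of
$$
Q_r(x) = x^T S_r x - 2 \log x_r + \lambda \sum_{j<r} |x_j|,
\qquad x \in \mathbb{R}^{r-1} \times (0,\infty),
$$
evaluated at $x = (L_{r1}, \ldots, L_{rr})^T$. Hence $L$ minimizes $Q_{CSCS}$ if and
only if each of its rows minimizes the corresponding $Q_r$.

Fix $r$. Let $a = (\bar L_{r1}, \ldots, \bar L_{rr})^T$ be the true row, and let
$\sigma = \sign(a)$, where $\sign(0) = 0$. Let $A$ be the support of $a$, which
contains $r$, and put $N = \{1, \ldots, r\} \setminus A$. Write $\Sigma$ for the
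leading $r \times r$ block of $\bar\Sigma$, and set
$$
W = S_r - \Sigma, \qquad \|x\|_\Sigma = (x^T \Sigma x)^{1/2}, \qquad
m = \sqrt{\Lambda |A|}.
$$
The eigenvalues of $\Sigma$ are at least $1/\Lambda$, so
\begin{equation} \label{eq:norms}
\|x\|_2 \le \sqrt{\Lambda}\, \|x\|_\Sigma \quad \mbox{and} \quad
\|x_A\|_1 \le m \|x\|_\Sigma .
\end{equation}
The matrix $\bar L \bar\Sigma = (\bar L^T)^{-1}$ is upper triangular, with $r$th
diagonal entry $1/a_r$. Reading off the first $r$ entries of its $r$th row gives
\begin{equation} \label{eq:key}
a^T \Sigma x = x_r / a_r \quad \mbox{for every } x \in \mathbb{R}^r .
\end{equation}

Let $P$ be the orthogonal projection, for the inner product $x^T \Sigma y$, onto the
vectors supported on $A$. Since $a$ is such a vector, $a^T \Sigma (x - Px) = 0$. By
(\ref{eq:key}), this means that $(Px)_r = x_r$.

Now let $j \in N$ and $w = P e_j$, where $e_j$ is the $j$th coordinate vector.
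Orthogonality gives $\Sigma_{AA} w_A = \Sigma_{Aj}$, and $w_r = (e_j)_r = 0$. Let
$\Delta$ be the matrix indexed by $A$ whose only nonzero entry is $\Delta_{rr} = 1$.
Then $\Delta w_A = 0$, so $w_A = (\Sigma_{AA} + t \Delta)^{-1} \Sigma_{Aj}$ for every
$t \ge 0$. We have proved the following lemma.

\begin{lemma}[The projection preserves the diagonal] \label{lem:projection}
For every $x \in \mathbb{R}^r$, we have $(Px)_r = x_r$. Moreover, for every
$j \in N$ and $t \ge 0$,
$$
\sigma^T P e_j = \Sigma_{jA} (\Sigma_{AA} + t \Delta)^{-1} \sigma_A .
$$
\end{lemma}

\subsection{Two comparisons}

We need to control $W$ only on the set
$$
\mathcal{V}_r = \{a, e_1, \ldots, e_r\} \cup \{e_j - P e_j : j \in N\},
$$
which has at most $2r$ elements and does not depend on the data. Suppose that
$0 \le \delta < 1$ and $\epsilon > 0$ satisfy
\begin{gather}
|\sigma^T P e_j| \le \delta \quad \mbox{for all } j \in N, \label{eq:incoherence} \\
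|v^T W w| \le \epsilon \quad \mbox{for all } v, w \in \mathcal{V}_r, \label{eq:noise} \\
4 \epsilon \le (1-\delta) \lambda, \qquad 32 m^2 \epsilon \le 1 - \delta, \qquad
4 \Lambda \sqrt{|A|}\, \lambda < \min_{j \in A} |a_j| . \label{eq:sizes}
\end{gather}
Consider the compact ellipsoid
$$
\mathcal{B} = \{x \in \mathbb{R}^r : \|x - a\|_\Sigma \le 4 m \lambda\}.
$$
By (\ref{eq:norms}), its points are within Euclidean distance
$4 \Lambda \sqrt{|A|}\, \lambda$ of $a$. The last inequality in (\ref{eq:sizes}) thus
gives
\begin{equation} \label{eq:signs}
\sign(x_A) = \sigma_A \quad \mbox{for every } x \in \mathcal{B}.
\end{equation}
In particular $x_r > 0$ on $\mathcal{B}$, so $Q_r$ is defined and continuous there.
The next two lemmas are proved in Appendices \ref{app:local} and \ref{app:descent}.

\begin{lemma}[Comparison with the truth] \label{lem:local}
Assume (\ref{eq:noise}) and (\ref{eq:sizes}). If $Q_r(x) \le Q_r(a)$, then
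$x \in \mathcal{B}$ and $\|x - a\|_1 \le 16 \Lambda |A| \lambda$.
\end{lemma}

\begin{lemma}[Comparison with the projection] \label{lem:descent}
Assume (\ref{eq:incoherence})--(\ref{eq:sizes}). If $x \in \mathcal{B}$, then
$Px \in \mathcal{B}$ and
$$
Q_r(x) - Q_r(Px) \ge \tfrac14 (1-\delta) \lambda \|x_N\|_1 .
$$
\end{lemma}

\subsection{Connections with arguments for the lasso}

As Yu and Bien \cite{YB} point out, $Q_r$ is the criterion of St\"adler et al.\
\cite{SBG} for regression with unknown variance. Sun and Zhang \cite{SZ} obtain
prediction and $\ell_1$ error bounds for it under a fixed design. We claim no novelty
for the method of Lemma \ref{lem:local}. It is the basic inequality and cone argument
found in Bickel et al.\ \cite{BRT}, with the entrywise approximation of the Gram
matrix used by van de Geer and B\"uhlmann \cite[Section 10]{GB}.

Lemma \ref{lem:descent} also has predecessors. The closest we know is
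\cite[Lemmas 6.1 and 6.2]{GB}, where the KKT conditions of the noiseless lasso are used
to study the part of the fit which is orthogonal to the active variables. The way in
which incoherence controls the $\ell_1$ norm is familiar from exact sparse recovery
\cite{Fuchs}. Tropp \cite[Lemma 6]{Tropp} shows that perturbing a restricted minimizer
off its support increases the objective. Fan and Li \cite{FL} first localize and then
compare a point with its truncation, for nonconcave penalties. Splitting an inactive
variable into its population regression on the active variables and a residual is
standard for Gaussian designs \cite{MB, W}. What we add is to take $Px$ itself as the
competitor of an arbitrary $x$ near the truth, and to observe that this removes the
unknown diagonal from the comparison.

\section{Asymptotic properties} \label{sec:asymptotics}

We now let $p = p_n$, $\lambda = \lambda_n$ and $\bar L = \bar L_n$ depend on $n$.
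Write $A^r$ for the support of the $r$th row of $\bar L_n$, and put
$$
q_n = \sum_r |A^r|, \qquad d_n = \max_r |A^r|, \qquad
s_n = \min_r \min_{j \in A^r} |\bar L_{n,rj}| .
$$
In our notation, the assumptions of \cite{KORR} are as follows.
\begin{itemize}
\item (A1 - Eigenvalues) For fixed $0 < \Lambda_0 \le \Lambda < \infty$, the spectrum
of every $\bar\Omega_n$ lies in $[\Lambda_0, \Lambda]$.
\item (A2 - Tails) The observations are i.i.d., and for a fixed $c > 0$ they satisfy
$\mathbb{E} \exp(x^T {\bf Y}^i) \le \exp(c \|x\|_2^2)$ for all
$x \in \mathbb{R}^{p_n}$.
\item (A3 - Incoherence) For a fixed $\delta \in [0,1)$, every $n$, every row $r$ and
every $j \in N$,
$$
\left| \Sigma_{jA} \left( \Sigma_{AA} + 2 a_r^{-2} \Delta \right)^{-1} \sigma_A \right|
\le \delta .
$$
\item (A4 - Signal) $s_n / (\sqrt{d_n}\, \lambda_n) \to \infty$.
\item (A5 - Growth) With $\rho_n = \sqrt{(\log n)/n}$ and a fixed $\kappa \ge 0$,
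$$
p_n = O(n^\kappa), \quad q_n \rho_n \to 0, \quad \rho_n = o(\lambda_n), \quad
\sqrt{q_n}\, \rho_n = o(\lambda_n), \quad q_n \lambda_n \to 0 .
$$
\end{itemize}
Since $d_n \le q_n$, (A5) implies the following condition, which is all that we use.
\begin{itemize}
\item (A5$'$ - Weaker growth) $p_n = O(n^\kappa)$, $d_n \rho_n \to 0$ and
$\rho_n = o(\lambda_n)$.
\end{itemize}

Randomness enters only through the next lemma. It is Bernstein's inequality with a
union bound, and the standard proof is included in Appendix \ref{app:noise}.

\begin{lemma} \label{lem:noise}
Under (A1) and (A2) there is a constant $b > 0$, depending only on $c$, $\Lambda_0$
and $\Lambda$, with the following property. For $0 < \epsilon \le 1$, condition
(\ref{eq:noise}) holds in all rows simultaneously with probability at least
$1 - 8 p^3 e^{-b n \epsilon^2}$.
\end{lemma}

We can now state the theorem of Khare et al., with an explicit constant.

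\begin{thm} \label{thm:main}
Assume (A1)--(A4), and either (A5) or just (A5$'$). For every $\gamma > 0$, the
following statements hold with probability at least $1 - O(n^{-\gamma})$.
\begin{enumerate}[(i)]
\item $Q_{CSCS}$ attains its minimum on $\mathcal{L}_{p_n}$.
\item Every minimizer $\hat L_n$ satisfies
$\sign(\hat L_{n,rj}) = \sign(\bar L_{n,rj})$ for all $1 \le j \le r \le p_n$, and
$$
\sum_{j \le r} |\hat L_{n,rj} - \bar L_{n,rj}| \le 16 \Lambda q_n \lambda_n, \qquad
\|\hat L_n - \bar L_n\|_F \le 4 \Lambda \sqrt{q_n}\, \lambda_n .
$$
\end{enumerate}
\end{thm}

The estimate in \cite{KORR} reads $\|\hat L_n - \bar L_n\| \le C q_n \lambda_n$, and is
obtained by summing the Euclidean errors of the rows. The entrywise $\ell_1$ norm
dominates that sum, and hence also the Frobenius and spectral norms. Thus (ii)
contains their estimate, with $C = 16 \Lambda$ for every $\gamma$. The proof is in
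Appendix \ref{app:main}.

\section{Discussion} \label{sec:discussion}

The unknown diagonal is singled out in \cite{KORR} as the new difficulty in the
analysis of CSCS. Identity (\ref{eq:key}) deals with it in both comparisons. In the
first, it identifies the tangent to the logarithm with a population cross term. In the
second, it shows that the logarithm does not change. The argument also yields the
following.
\begin{enumerate}[(a)]
\item Sign consistency holds for $p_n > n$. Since $q_n$ counts the diagonal entries,
(A5) forces $p_n \le q_n = o(\sqrt{n/\log n})$. Condition (A5$'$) allows any
polynomial growth of $p_n$.
\item The matrix $\Delta$ plays no role in (A3). For $j \in N$, the vector $P e_j$ is
supported on $A' = A \setminus \{r\}$, so
$\sigma^T P e_j = \Sigma_{jA'} \Sigma_{A'A'}^{-1} \sigma_{A'}$. Hence (A3) is exactly
the population irrepresentable condition \cite{MB, ZY} for the regression of each
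variable on its predecessors.
\item The result is not only asymptotic. Whenever (A1)--(A3) hold and some
$\epsilon \in (0,1]$ satisfies (\ref{eq:sizes}) in every row, the proof gives (i) and
(ii) with probability at least $1 - 8 p^3 e^{-b n \epsilon^2}$.
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:local}} \label{app:local}

Put $u = x - a$. By (\ref{eq:key}), $\log(x_r/a_r) \le u_r/a_r = a^T \Sigma u$. Together
with the triangle inequality for the penalty, this gives
$$
0 \ge Q_r(x) - Q_r(a) \ge u^T S_r u + 2 a^T W u + \lambda \|u\|_1 - 2 \lambda \|u_A\|_1 .
$$
By (\ref{eq:noise}) and (\ref{eq:sizes}),
$2 |a^T W u| \le 2 \epsilon \|u\|_1 \le \frac{\lambda}{2} \|u\|_1$. Using
(\ref{eq:norms}), we obtain
\begin{equation} \label{eq:basic}
u^T S_r u + \tfrac{\lambda}{2} \|u\|_1 \le 2 m \lambda \|u\|_\Sigma .
\end{equation}
Since $u^T S_r u \ge 0$, it follows that $\|u\|_1 \le 4 m \|u\|_\Sigma$. The entries of
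$W$ are at most $\epsilon$ in absolute value, so
$$
u^T S_r u \ge \|u\|_\Sigma^2 - \epsilon \|u\|_1^2 \ge (1 - 16 m^2 \epsilon) \|u\|_\Sigma^2
\ge \tfrac12 \|u\|_\Sigma^2 .
$$
Now (\ref{eq:basic}) gives $\|u\|_\Sigma \le 4 m \lambda$, and hence
$\|u\|_1 \le 16 m^2 \lambda = 16 \Lambda |A| \lambda$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:descent}} \label{app:descent}

Put $y = Px$ and $v_j = e_j - P e_j$, so that
$$
y = \sum_{j \in A} x_j e_j + \sum_{j \in N} x_j P e_j, \qquad
x - y = \sum_{j \in N} x_j v_j .
$$
The projection $P$ fixes $a$ and does not increase $\|\cdot\|_\Sigma$, so
$y \in \mathcal{B}$. We compare the three terms of $Q_r$ at $x$ and at $y$.

\medskip \noindent
{\it The logarithm.} By Lemma \ref{lem:projection}, $y_r = x_r$, so this term is
unchanged.

\medskip \noindent
{\it The penalty.} Since $y$ is supported on $A$, (\ref{eq:signs}) and
(\ref{eq:incoherence}) give
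$$
\|y\|_1 = \sigma^T y \le \|x_A\|_1 + \delta \|x_N\|_1 = \|x\|_1 - (1-\delta) \|x_N\|_1 .
$$
As $y_r = x_r$, passing from $x$ to $y$ lowers the penalty by at least
$(1-\delta) \lambda \|x_N\|_1$.

\medskip \noindent
{\it The quadratic form.} For $j \in N$, orthogonality gives $v_j^T \Sigma y = 0$. Also,
$y - a$ is supported on $A$, so $\|y - a\|_1 \le 4 m^2 \lambda$ by (\ref{eq:norms}).
Therefore, by (\ref{eq:noise}) and (\ref{eq:sizes}),
$$
|v_j^T S_r y| = |v_j^T W a + v_j^T W (y-a)| \le \epsilon + 4 m^2 \lambda \epsilon
\le \tfrac38 (1-\delta) \lambda .
$$
Since $S_r$ is positive semi-definite,
$$
x^T S_r x - y^T S_r y \ge 2 (x-y)^T S_r y \ge - \tfrac34 (1-\delta) \lambda \|x_N\|_1 .
$$
Adding the three contributions proves the lemma. \hfill$\Box$

\section{Proof of Lemma \ref{lem:noise}} \label{app:noise}

We have $\|a\|_\Sigma = 1$ by (\ref{eq:key}), and
$\|e_j - P e_j\|_\Sigma^2 \le \|e_j\|_\Sigma^2 \le 1/\Lambda_0$ by (A1). Hence, by
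(\ref{eq:norms}), every $v \in \mathcal{V}_r$ satisfies
$\|v\|_2^2 \le R := \Lambda \max(1, 1/\Lambda_0)$. Let $Y$ consist of the first $r$
coordinates of one observation, and put $K = 4cR$. By (A2) and the exponential Markov
inequality, $\mathbb{P}(|v^T Y| > t) \le 2 e^{-t^2/K}$ for $t \ge 0$.

For $v, w \in \mathcal{V}_r$, the product $\xi = (v^T Y)(w^T Y)$ therefore satisfies
$\mathbb{P}(|\xi| > t) \le 4 e^{-t/K}$. Consequently $\zeta = \xi - \mathbb{E} \xi$
satisfies $\mathbb{E}[\zeta^2 e^{|\zeta|/(2K)}] \le H$, for a constant $H \ge K$ which
depends only on $K$. From $e^z \le 1 + z + z^2 e^{|z|}$ we get
$\mathbb{E} e^{\theta \zeta} \le e^{H \theta^2}$ for $|\theta| \le 1/(2K)$. Now
$v^T W w$ is the average of $n$ independent copies of $\zeta$. The exponential Markov
inequality with $\theta = \pm \epsilon/(2H)$ gives
$$
\mathbb{P}(|v^T W w| > \epsilon) \le 2 e^{-n \epsilon^2/(4H)} .
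$$
There are at most $4p^3$ triples $(r,v,w)$, so the lemma holds with $b = 1/(4H)$.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

Take $\epsilon = \rho_n \sqrt{(3\kappa + \gamma)/b}$, which is at most $1$ for large $n$.
By Lemma \ref{lem:noise}, (\ref{eq:noise}) holds in every row outside an event of
probability at most $8 p_n^3 n^{-3\kappa-\gamma} = O(n^{-\gamma})$. By Lemma
\ref{lem:projection}, (A3) is the same as (\ref{eq:incoherence}). By (A5$'$) and (A4),
$\epsilon = o(\lambda_n)$, $d_n \epsilon \to 0$ and $\sqrt{d_n}\, \lambda_n = o(s_n)$, so
(\ref{eq:sizes}) holds in every row once $n$ is large. We may thus assume
(\ref{eq:incoherence})--(\ref{eq:sizes}) for all $r$.

Fix $r$. The continuous function $Q_r$ has a minimum on the compact set $\mathcal{B}$,
which contains $a$. By Lemma \ref{lem:local}, $Q_r > Q_r(a)$ outside $\mathcal{B}$, so
this minimum is global. This proves (i).

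Let $x$ be any global minimizer of $Q_r$. Lemma \ref{lem:local} gives
$x \in \mathcal{B}$, and with (\ref{eq:norms}) it gives
$$
\|x - a\|_1 \le 16 \Lambda |A| \lambda_n, \qquad
\|x - a\|_2^2 \le 16 \Lambda^2 |A| \lambda_n^2 .
$$
Summing over the rows yields the two error bounds. Finally, $Q_r(x) \le Q_r(Px)$, so Lemma
\ref{lem:descent} forces $x_N = 0$. Together with (\ref{eq:signs}), this shows that
$\sign(x) = \sign(a)$, and completes the proof of (ii). \hfill$\Box$

\end{document}
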